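# LOCAL MINIMAX BOUNDS FOR RESAMPLING IN FINITE-HORIZON RARE-EVENT SIMULATION WITH UNKNOWN INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A simulation makes at most $n$ calls to finitely many random sources, choosing each source in light of earlier outcomes. The laws of the sources are known only through independent samples of fixed sizes. We estimate the probability of an arbitrary event by running the simulation on these samples without replacement. The expected relative error is at most a universal constant times the sum of two terms. The first is the minimax error of all estimators over a Hellinger neighborhood of the true laws, optionally restricted by one moment bound. The second is an explicit remainder that does not depend on the event: it is $n/(r\sqrt N)$ for one source, $N$ observations and radius $r$. When there is no moment bound and both terms are small, the corresponding inequality for root mean square error has leading constant one. No monotonicity, smoothness or large deviations structure is assumed, and no logarithmic factor is lost.

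## 1 INTRODUCTION

Importance sampling can compute a very small probability once the input distributions of a simulation are specified. In practice these distributions come from data, and their statistical error is compounded over every input that the simulation consumes. Lam (2012) studied the cost of partial information for a function of an i.i.d. sum, where the function is learned before importance sampling begins. Section 4 of that paper turns to uncertain inputs and discusses an unknown shift of the mean. It leaves open other forms of input estimation, together with the lower bounds needed to single out an optimal procedure. We take up this question for nonparametric inputs and an arbitrary simulation of bounded length.

There are finitely many *sources* $s$. Source $s$ produces independent values in a measurable space $\mathcal X_s$ with an unknown law $P_s$. A known program calls the sources and reports whether an event has occurred. Its next call may depend on all earlier outcomes and on randomness of its own. Examples are a random walk, a queueing network with unknown arrival and service laws, and a finite Markov chain with one unknown source for each state.

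Let $\mathcal X$ be the disjoint union of the $\mathcal X_s$. An *input model* is a measure $Q$ on $\mathcal X$ whose restrictions $Q_s$ are probability measures. Under $Q$, the event has probability

$$p(Q)=\int_{\mathcal X^n}h\,dQ^n. \tag{1}$$

Here $h(x_1,\dots,x_n)$ is the probability that the program, when fed these values in order, requests the source of $x_i$ at each step $i$ and reports the event. Shorter runs are padded with calls to a one-point source, whose sample size can be taken arbitrarily large. Write $c_s(x)$ for the number of coordinates of $x$ in $\mathcal X_s$.

**Assumption 1 (Bounded Horizon)** The function $h:\mathcal X^n\to[0,1]$ is measurable and $p:=p(P)>0$. There are integers $1\le n_s\le n$ such that $h(x)=0$ unless $c_s(x)\le n_s$ for every $s$.

**Assumption 2 (Data)** We observe $N_s\ge n_s$ values from each $P_s$. The sample sizes are fixed and all observations are independent.

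**Assumption 3 (Tail Information)** A measurable function $\Psi:\mathcal X\to[0,\infty)$ satisfies $\int\Psi\,dP\le1$.

Assumption 3 describes knowledge that competing estimators may use, such as an exponential or polynomial moment bound. The choice $\Psi=0$ is allowed. Our estimator does not use $\Psi$.

We show that, under these assumptions and up to an explicit remainder, there is only one obstacle to estimating $p$: two models near $P$ that the data cannot distinguish but that give different answers. If no such pair exists, resampling without replacement is accurate. The constants do not depend on the event, its rarity, the horizon, the spaces or the number of sources.

The estimator is classical. For one source it is the U-statistic of Halmos (1946) and Hoeffding (1948), and Frees (1986) used this kind of sample reuse for ruin probabilities. Its usual optimality properties concern unbiased estimators, or a fixed function $h$ as the sample size grows. They do not say how much data is needed when the event becomes rare. Minsker (2022) studies U-statistics of growing order through conditions on their Hoeffding decomposition. Here we deduce control of that decomposition from the existence of an accurate estimator.

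The comparison of two indistinguishable models is Le Cam's two-point method. It is known to be tight for *linear* functionals on convex classes, under regularity conditions (Donoho and Liu 1991, Juditsky and Nemirovski 2009, Polyanskiy and Wu 2019). Compton and Valiant (2025) study its attainability in location problems. For nonlinear functionals it can give the wrong rate, already for the integral of a squared density over smoothness classes (Bickel and Ritov 1988). Acharya et al. (2017) matched two-point bounds with unbiased estimators for power sums of fixed integer order. Our results cover every polynomial (1), uniformly in its degree. We compare the error at $P$ with the minimax error near $P$, as in local asymptotic minimax theory and in the neighborhood optimality of Dang et al. (2023).

In rare-event simulation, the black-box methods of Arief et al. (2021) and Deo and Murthy (2021) take the input law as known. The closest work on unknown inputs is Huang, Lam, and Liu (2024). They determine the effect of truncating the summands of an i.i.d. sum, and derive guidelines on data size that they describe as not fully rigorous.

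Section 2 defines the procedure and the benchmark. Section 3 states the results, Section 4 discusses their limits, and Section 5 contains the proofs.

## 2 RESAMPLING PROCEDURE AND EFFICIENCY CRITERION

Run the program, and answer each call to source $s$ with a uniformly chosen observation from that source that has not yet been used in the run. Let $\hat p$ be the conditional probability, given the data, that the run reports the event.

Explicitly, write $(N)_k=N(N-1)\cdots(N-k+1)$. Let $\Pi$ give mass $\prod_s1/(N_s)_{c_s(z)}$ to each ordered $n$-tuple $z$ of observations with distinct indices. Then

$$\hat p=\int h\,d\Pi .$$

Counting tuples shows that $E\int\varphi\,d\Pi=\int\varphi\,dP^n$ for every $\varphi\ge0$ supported on $\{c_s\le n_s\text{ for all }s\}$. In particular, $\hat p$ is unbiased.

For finite measures, put $H(\xi,\xi')^2=\int(\sqrt{d\xi}-\sqrt{d\xi'})^2$.

**Definition 1** For $0<r\le1$, let $\mathcal B$ be the set of input models $Q$ with

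$$\max_sH(P_s,Q_s)\le r,\qquad \int\Psi\,dQ\le3,\qquad p(Q)>0 .$$

For $q=1,2$, the local minimax relative error is

$$R_q=\inf_{\tilde p}\sup_{Q\in\mathcal B}\left(E_Q\left|\frac{\tilde p}{p(Q)}-1\right|^q\right)^{1/q}.$$

The infimum is over all estimators. They may be biased, and they may be designed with knowledge of $\mathcal B$.

The two-point quantity is

$$\omega=\sup\left\{\left|\log\frac{p(Q)}{p(Q')}\right|:Q,Q'\in\mathcal B,\ d(Q,Q')\le1\right\},\qquad d(Q,Q')^2=\sum_sN_sH(Q_s,Q'_s)^2 .$$

The remainder is expressed through

$$\rho=\Big(n\max_s\frac{n_s}{N_s}\Big)^{1/2}.$$

For one source with $N$ observations, $\rho=n/\sqrt N$. For $n$ sources, each called once and observed $N$ times, $\rho=\sqrt{n/N}$. Throughout, $c$ and $C$ are positive universal constants whose values may change.

## 3 MAIN RESULTS

### 3.1 Bounds on Relative Error

**Theorem 1** Under Assumptions 1–3, for every $0<r\le1$,

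$$E\left|\frac{\hat p}{p}-1\right|\le C\min\Big(1,\ \omega+\frac\rho r\Big),\qquad R_1\ge\frac1{32}\min(1,\omega). \tag{2}$$

Consequently,

$$E\left|\frac{\hat p}{p}-1\right|\le C\Big(R_1+\frac\rho r\Big). \tag{3}$$

Since $\hat p$ depends on neither $r$ nor $\Psi$, it satisfies (3) for all admissible choices at once. In terms of data, suppose that some procedure has relative error at most $\varepsilon$ throughout $\mathcal B$ with sample sizes $N_s$. Then resampling has error at most $C\varepsilon$ at $P$ with sample sizes $\max\{N_s,\lceil nn_s/(r\varepsilon)^2\rceil\}$.

Without a moment restriction, the leading constant can be made one. This case is mainly of interest when the inputs have a known bounded range, which is then taken as $\mathcal X_s$. Let $\Delta_x$ denote a unit point mass, and define the delta-method variance

$$a^2=\sum_s\frac{\operatorname{Var}_{P_s}(\mathrm{IF})}{N_s},\qquad \mathrm{IF}(x)=\frac{d}{dt}\log p(P+t\Delta_x)\Big|_{t=0}.$$

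**Theorem 2** Suppose Assumptions 1 and 2 hold, $\Psi=0$, and $\zeta:=R_2+\rho/r\le c$. Then

$$a^2\le E\Big(\frac{\hat p}p-1\Big)^2\le a^2+C\zeta^4,\qquad \Big(E\Big(\frac{\hat p}p-1\Big)^2\Big)^{1/2}\le R_2+C\zeta^{5/3}. \tag{4}$$

The remainder can be absorbed in the large deviations regime, where a change of input model changes the exponential decay rate.

**Corollary 1** Under Assumptions 1–3, suppose that $N_s=Kn_s$ for all $s$, that $\sum_sn_s\le bn$, and that some $Q\in\mathcal B$ has $|\log(p(Q)/p)|\ge\alpha n$, where $\alpha>0$. Then $\omega\ge\alpha\rho/(3\sqrt b)$, and

$$E|\hat p/p-1|\le C'R_1 .$$

If also $\Psi=0$ and $R_2\le c'$, then

$$\big(E(\hat p/p-1)^2\big)^{1/2}\le\big(1+C'R_2^{2/3}\big)R_2 .$$

The constants $c',C'$ depend only on $\alpha,b,r$.

Thus, in this regime and with $\Psi=0$, the ratio of the resampling error to the local minimax error is at most $1+o(1)$ whenever the latter tends to zero. The horizon, the spaces and the event may all vary along the sequence.

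As an illustration, suppose the spaces are finite, every outcome has probability at least $q_0$ under $P$, and $r\le\sqrt{q_0}/2$. Between two models in $\mathcal B$, the log probability of an outcome of source $s$ changes by at most $4H(Q_s,Q'_s)/\sqrt{q_0}$. Applying Cauchy–Schwarz to each monomial of (1) gives $\omega\le4\rho/\sqrt{q_0}$. For every event covered by Corollary 1, the upper and lower bounds in (2) are then both of order $\min(1,\sqrt{n/K})$. The amount of data needed is that consumed by order $n$ runs.

There is also a version in which both sides refer to the same class.

**Corollary 2** Under Assumptions 1 and 2, let $\mathcal P$ be the class of all input models with $p(Q)\ge p_0>0$, assumed nonempty. Then

$$\sup_{Q\in\mathcal P}E_Q\left|\frac{\hat p}{p(Q)}-1\right|\le C\left(\inf_{\tilde p}\sup_{Q\in\mathcal P}E_Q\left|\frac{\tilde p}{p(Q)}-1\right|+\rho\right).$$

### 3.2 Importance Sampling and Allocation

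The number $\hat p$ is itself a rare-event probability and usually has to be simulated. An importance sampler for the true model transfers to the data with the same error bound.

Let $\ell$ be a probability density with respect to $P^n$, fixed independently of the data. Assume that it is supported on $\{c_s\le n_s\text{ for all }s\}$ and positive wherever $h$ is. Its relative second moment is $V=p^{-2}\int(h^2/\ell)\,dP^n$, with $0/0=0$. Draw $M$ tuples independently with probabilities proportional to $\ell\,d\Pi$. Let $\bar Z$ be the average of $(\int\ell\,d\Pi)\,h/\ell$ over them, with $\bar Z=0$ if $\int\ell\,d\Pi=0$. This requires $\ell$ only up to a constant factor.

**Proposition 1** Under Assumptions 1–3,

$$E|\bar Z/p-1|\le C(R_1+\rho/r)+\sqrt{V/M}.$$

The two budgets can therefore be set separately. The data sizes control the first term, and $M=V/\varepsilon^2$ runs reduce the second to $\varepsilon$. For one source and an exponential tilt $\ell\propto e^{\theta\sum_i x_i}$, the draws are randomly ordered conditional Poisson samples. They can be generated in $O(Nn)$ operations by the recursion for elementary symmetric polynomials; see Chen, Dempster, and Liu (1994).

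### 3.3 Comparison to the Plug-In Procedure

The usual two-stage procedure fits the empirical distribution $\hat P$ and then simulates from it, which is resampling *with* replacement. Theorem 1 is false for this procedure. The following example adapts the familiar bias of empirical power sums (Acharya et al. 2017).

Let one source be uniform on $L$ symbols, and let $n$ be even. The event is that calls $2i-1$ and $2i$ agree for every $i$, so $p(Q)=\|Q\|_2^n$. Cauchy–Schwarz gives

$$\big|\|Q\|_2^2-\|Q'\|_2^2\big|\le\sqrt2\,H(Q,Q')\,\|Q+Q'\|_2^{3/2}.$$

Since $\|Q\|_2\ge L^{-1/2}$, we get $\omega\le4nL^{1/4}/\sqrt N$ whenever $N\ge64\sqrt L$. By (2), $\hat p$ has vanishing relative error when $N\gg n^2\sqrt L$. In contrast, $\|\hat P\|_2^2\ge1/N$ for every data set, so $p(\hat P)/p\ge(L/N)^{n/2}$. With $L=n^8$ and $N=n^7$, resampling without replacement is consistent, while the plug-in estimate is too large by a factor of at least $n^{n/2}$.

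## 4 DISCUSSION: SCOPE OF THE BOUNDS

The proof uses two features of the problem. The coefficients of the polynomial (1) are nonnegative, and $\mathcal B$ allows a small amount of mass to be added anywhere, subject to the moment bound. If a particular combination of observations can disturb $\hat p$, then adding mass at those observations produces a nearby model with a different answer. Parametric and smoothness classes forbid this perturbation, and we make no claim for them.

We do not claim that $\rho/r$ is the smallest possible remainder. Outside the regime of Corollary 1 it may dominate the minimax error. The lower bounds concern fixed sample sizes and do not cover adaptive data collection. Finally, the event is assumed known, and Proposition 1 transfers a good importance sampler but does not construct one.

## 5 PROOFS

### 5.1 Main Proof

A *kernel* is a bounded, measurable, symmetric function $g:\mathcal X^n\to[0,\infty)$ that vanishes unless $c_s\le n_s$ for all $s$. Its polynomial and the derivatives of that polynomial are

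$$F(\xi)=\frac1{n!}\int g\,d\xi^n,\qquad D^kF(\xi)(x)=\frac1{(n-k)!}\int g(x,y)\,\xi^{n-k}(dy),\quad x\in\mathcal X^k .$$

They satisfy

$$F(\xi+\xi')=\sum_{k=0}^n\frac1{k!}\int D^kF(\xi)\,d(\xi')^k. \tag{5}$$

Write $\|\cdot\|_m$ for the norm of $L^2(m)$. The following inequality is the main step. It is proved in Section 5.3.

**Theorem 3** Let $F$ be the polynomial of a kernel and let $m$ be a finite measure. Suppose that

$$D^kF((1+f)m)(x)\le e^{\|f\|_m}/k! \tag{6}$$

for all $0\le k\le n$, all $x\in\mathcal X^k$, and all measurable $f:\mathcal X\to[0,1]$ with $\int_{\mathcal X_s}f\,dm\le2nn_s$ for every $s$. Then

$$\frac1{k!}\int\big(D^kF(m)\big)^2\,dm^k\le10^{5k},\qquad 0\le k\le n .$$

We first record two standard facts.

**Lemma 1** We have $R_1\ge\min(1,\omega)/32$. Moreover, every $Q\in\mathcal B$ satisfies

$$|\log(p(Q)/p)|\le\omega\big(1+\tfrac\pi2d(P,Q)\big). \tag{7}$$

*Proof.* If $d(Q,Q')\le1$, the two laws of the data have Hellinger affinity

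$$\prod_s\big(1-H(Q_s,Q'_s)^2/2\big)^{N_s}\ge1/2.$$

By Cauchy–Schwarz, the integral of the minimum of their densities is at least half the squared affinity, hence at least $1/8$. For any value of an estimator, its two relative errors sum to at least $1-e^{-|\log(p(Q)/p(Q'))|}$. Therefore $R_1\ge(1-e^{-\omega})/16$, which gives the first claim.

The set $\mathcal B$ is convex, so it contains $Q^\theta=P\cos^2\theta+Q\sin^2\theta$ for $0\le\theta\le\pi/2$. For $u,v\ge0$, the function $\theta\mapsto(u\cos^2\theta+v\sin^2\theta)^{1/2}$ has Lipschitz constant at most $|\sqrt u-\sqrt v|$. Thus $d(Q^\theta,Q^{\theta'})\le|\theta-\theta'|\,d(P,Q)$. Dividing the path into $\lceil\frac\pi2d(P,Q)\rceil$ equal steps proves (7). □

We now measure mass in numbers of observations. Let $\lambda$ have restrictions $\lambda_s=N_sP_s$. Let $G(\xi)$ be $1/p$ times the polynomial (1), evaluated at the measure with restrictions $\xi_s/N_s$. By symmetrization, $G$ is the polynomial of a kernel $g$, and $G(\lambda)=1$. Put $\phi=(\Psi/N_s)^{1/2}$ on $\mathcal X_s$, so that $\int\phi^2d\lambda\le1$. Define

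$$\epsilon=\omega+8\rho/r,\qquad \Gamma=10^5e^4,\qquad \delta_*=(4\Gamma)^{-1/2}.$$

Since $E|\hat p/p-1|\le2$ always, we may assume $\epsilon\le\delta_*$. The definition of $\epsilon$ gives

$$nn_s/\epsilon^2\le r^2N_s/64. \tag{8}$$

**Lemma 2** Let $\xi$ be a finite measure with $G(\xi)>0$ and $H(\xi_s,\lambda_s)^2\le4nn_s/\epsilon^2$ for all $s$. Suppose that either $\xi\le\lambda$, or else $\xi\ge\lambda$ and $\int\phi^2d\xi\le3$. Then

$$|\log G(\xi)|\le\epsilon\,\big(1+4H(\xi,\lambda)\big).$$

*Proof.* Put $\eta_s=H(\xi_s,\lambda_s)$, $\eta=H(\xi,\lambda)$ and $\tau_s=\xi(\mathcal X_s)/N_s$. The triangle inequality and (8) give

$$|\sqrt{\tau_s}-1|\le\eta_s/\sqrt{N_s}\le r/4 .$$

Hence $\tau_s\ge9/16$ and $|\log\tau_s|\le3\eta_s/\sqrt{N_s}$.

The input model $Q_s=\xi_s/(\tau_sN_s)$ satisfies $\sqrt{N_s}H(P_s,Q_s)\le2\eta_s$. Also, $\int\Psi\,dQ$ is at most $16/9$ in the first case and at most $3$ in the second. So $Q\in\mathcal B$ and $d(P,Q)\le2\eta$. Wherever $h(x)>0$,

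$$\Big|\sum_sc_s(x)\log\tau_s\Big|\le3\eta\Big(\sum_s\frac{c_s(x)^2}{N_s}\Big)^{1/2}\le3\rho\eta .$$

Together with (7), this yields $|\log G(\xi)|\le\omega(1+\pi\eta)+3\rho\eta\le\epsilon(1+4\eta)$. □

We also use Hoeffding's decomposition for multisample U-statistics (Lee 1990, Chapter 2). For a kernel $g'$ with polynomial $G'$, put

$$\widehat{G'}=\frac1{n!}\int g'\prod_sN_s^{c_s}\,d\Pi .$$

Then $E\widehat{G'}=G'(\lambda)$ and $\widehat G=\hat p/p$. Splitting $g'$ according to the counts $(c_s)$ expresses $\widehat{G'}$ as a sum of such U-statistics. Adding their decompositions gives

$$\widehat{G'}=\sum_T\gamma_T\,\big(\mathsf C\,D^{|T|}G'(\lambda)\big)(X_T),\qquad \gamma_T=\prod_s\frac{N_s^{c_s(T)}}{(N_s)_{c_s(T)}} .$$

Here $T$ ranges over sets of at most $n$ observation indices, and $\mathsf C$ centers each argument under the law of its source. The terms are orthogonal, and $\mathsf C$ is an $L^2$ contraction. By (8), $N_s\ge2n_s$, so $\gamma_T\le2^{|T|}$ in every nonzero term. The sum $W_k(G')$ of the terms with $|T|=k$ therefore satisfies

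$$EW_k(G')^2\le\frac{2^k}{k!}\int\big(D^kG'(\lambda)\big)^2d\lambda^k. \tag{9}$$

*Proof of Theorem 1.* The lower bound is in Lemma 1. We show that $E|\widehat G-1|\le C\epsilon$.

*Step 1: splitting by tail weight.* Let $\nu=g\lambda^n/n!$, which is a probability measure, and let $S(x)=\sum_i\phi(x_i)$. For $\epsilon\le\delta\le1$, the measure $\xi=e^{-\phi/\delta}\lambda$ has $H(\xi,\lambda)\le1/(2\delta)$. Lemma 2 gives

$$\int e^{-S/\delta}d\nu=G(\xi)\ge1-3\epsilon/\delta,$$

and hence

$$\nu(S>\delta)\le5\epsilon/\delta. \tag{10}$$

Set $\delta_i=2^i\epsilon$ for $0\le i\le I$, where $\delta_*/2<\delta_I\le\delta_*$. Let $g_0=g\,1\{S\le\delta_0\}$, and let $g_i=g\,1\{\delta_{i-1}<S\le\delta_i\}$ for $i\ge1$. By (10), their polynomials satisfy $G_i(\lambda)\le10\epsilon/\delta_i$.

The remaining kernel $g\,1\{S>\delta_I\}$ has a nonnegative estimator with mean at most $10\epsilon/\delta_*$. It contributes at most $20\epsilon/\delta_*$ to $E|\widehat G-1|$.

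*Step 2: checking (6).* Fix $i$, and write $\delta=\delta_i$ and $m=e^4\delta^2\lambda$. We claim that (6) holds for

$$F(\xi)=\frac{\delta}{13\epsilon}\,G_i\Big(\frac{\xi}{e^4\delta^2}\Big).$$

Take $f$ and $x\in\mathcal X^k$ as in Theorem 3. We may assume that $\sum_j\phi(x_j)\le\delta$ and $c_s(x)\le n_s$ for all $s$, since otherwise the derivative is zero. Order the coordinates so that $\phi(x_j)$ is nonincreasing. Then $j\phi(x_j)\le\delta$. Consider

$$\xi=(1+f)\lambda+\sum_{j=1}^k\frac j{\delta^2}\,\Delta_{x_j}.$$

It satisfies

$$\int\phi^2d\xi\le2+\sum_j\frac{j\phi(x_j)^2}{\delta^2}\le2+\sum_j\frac{\phi(x_j)}\delta\le3 .$$

The mass added to source $s$ is at most $(1+2e^{-4})nn_s/\delta^2$, and this bounds $H(\xi_s,\lambda_s)^2$. Moreover, $H(\xi,\lambda)\le\frac12\|f\|_\lambda+k/\delta$. Lemma 2 gives

$$\log G(\xi)\le(\epsilon/\delta)(1+4k+\|f\|_m).$$

As $\epsilon/\delta\le1$, convexity of the exponential gives $G(\xi)-1\le(\epsilon/\delta)e^{1+4k+\|f\|_m}$. Since $g_i\le g$ and $\xi\ge\lambda$,

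$$G_i(\xi)\le G_i(\lambda)+G(\xi)-1\le13(\epsilon/\delta)e^{4k+\|f\|_m}.$$

On the other hand, retaining in (5) only the terms that use each of the $k$ atoms once gives

$$G_i(\xi)\ge k!\,\delta^{-2k}D^kG_i((1+f)\lambda)(x).$$

These two bounds prove the claim. Theorem 3 and rescaling now yield

$$\frac1{k!}\int\big(D^kG_i(\lambda)\big)^2d\lambda^k\le\Big(\frac{13\epsilon}{\delta_i}\Big)^2(\Gamma\delta_i^2)^k. \tag{11}$$

*Step 3: orders two and higher.* We have $2\Gamma\delta_i^2\le1/2$. By (9) and (11), the $L^2$ norm of $\sum_{k\ge2}W_k(G_i)$ is at most $C\epsilon\delta_i$. The $\delta_i$ form a geometric sequence, so these norms sum to at most $C\epsilon$.

*Step 4: order one.* Let $v=\sum_iD^1G_i(\lambda)$. If $\phi(x)>1$, then $v(x)=0$. Otherwise, (5) and Lemma 2 give

$$v(x)\le G(\lambda+\Delta_x)-1\le e^{5\epsilon}-1\le10\epsilon .$$

Suppose that $\|v\|_\lambda>10\epsilon$. Then $f=v/\|v\|_\lambda$ takes values in $[0,1]$, and $H((1+f)\lambda,\lambda)\le1/2$. Hence

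$$\|v\|_\lambda=\int fv\,d\lambda\le G((1+f)\lambda)-1\le e^{3\epsilon}-1\le10\epsilon,$$

a contradiction. So $\|v\|_\lambda\le10\epsilon$, and (9) bounds the $L^2$ norm of $\sum_iW_1(G_i)$ by $C\epsilon$. Adding the contributions from Steps 1, 3 and 4 completes the proof. □

### 5.2 Proofs of Theorem 2 and the Consequences

*Proof of Theorem 2.* Since $R_1\le R_2$, Lemma 1 gives $\epsilon\le32\zeta$ when $c$ is small. Because $\Psi=0$, we have $G=G_0$. Thus (11), and (6) with $k=1$ and $f=0$, give

$$\frac1{k!}\int\big(D^kG(\lambda)\big)^2d\lambda^k\le169(\Gamma\epsilon^2)^k,\qquad 0\le D^1G(\lambda)\le13e^4\epsilon^2. \tag{12}$$

On $\mathcal X_s$ we have $D^1G(\lambda)=\mathrm{IF}/N_s$, so $EW_1(G)^2=\|\mathsf CD^1G(\lambda)\|_\lambda^2=a^2$. Orthogonality, (9) and (12) prove the first part of (4). Step 4 gives $a\le10\epsilon$. It remains to show that $R_2\ge a-C\epsilon^{5/3}$.

We may assume $a\ge26e^4\epsilon^{5/3}$. Put $u=\mathsf CD^1G(\lambda)/a$ and $T=\epsilon^{-1/3}$. Then

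$$\beta:=T\sup|u|\le13e^4\epsilon^{5/3}/a\le1/2 .$$

For $|t|\le T$, the model $Q^t=(1+tu)P$ lies in $\mathcal B$, because $H(P_s,Q^t_s)\le T/\sqrt{N_s}\le r$ by (8). The Fisher information of the data is

$$\mathcal I(t)=\int\frac{u^2}{1+tu}\,d\lambda\le1+2\beta .$$

The polynomial $\psi(t)=p(Q^t)/p$ begins with $1+at$. By (5), (12) and Cauchy–Schwarz, its $k$th coefficient is at most $13(\sqrt\Gamma\epsilon)^k$ in absolute value. For small $c$ and $|t|\le T$, it follows that

$$\psi'(t)\ge a-C\epsilon^2T,\qquad \psi(t)\le1+C\epsilon T .$$

Give $t$ the prior density $T^{-1}\cos^2(\pi t/(2T))$ on $[-T,T]$. The van Trees inequality (Gill and Levit 1995) states that every estimator of $\psi(t)$ has Bayes mean square error at least $(E\psi')^2/(E\mathcal I+\pi^2/T^2)$. Therefore

$$R_2\ge\frac{a-C\epsilon^2T}{(1+C\epsilon T)(1+2\beta+\pi^2/T^2)^{1/2}}\ge a-C\Big(\epsilon^2T+a\epsilon T+a\beta+\frac a{T^2}\Big).$$

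Each term in the last parentheses is at most $C\epsilon^{5/3}$. □

*Proof of Corollary 1.* Here $\rho=\sqrt{n/K}$ and $d(P,Q)\le\sqrt{bnK}$. Also $b\ge1$, since $p>0$. By (7), $\alpha n\le3\omega\sqrt{bnK}$, which is the stated bound on $\omega$. Substitute it into (2) and (4), and use $\min(1,\omega)\le32R_1\le32R_2$. □

*Proof of Corollary 2.* Take $\Psi=0$ and $r=1$, and define $\omega$ using pairs in $\mathcal P$. The two-point lower bound is unchanged. Fix $P\in\mathcal P$. With $\Psi=0$, Step 1 is unnecessary, and the other steps use only upper bounds on $\log G$. It therefore suffices to prove (7) for input models $Q$ with $p(Q)>p(P)$. Start the path $Q^\theta$ at its last point with $p(Q^\theta)=p(P)$. The rest of the path lies in $\mathcal P$, so the same subdivision applies. □

*Proof of Proposition 1.* Given the data, each draw has mean $\hat p$ and second moment $(\int\ell\,d\Pi)(\int(h^2/\ell)\,d\Pi)$. By Cauchy–Schwarz and unbiasedness,

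$$E|\bar Z-\hat p|\le M^{-1/2}\Big(E\int\ell\,d\Pi\Big)^{1/2}\Big(E\int\frac{h^2}\ell\,d\Pi\Big)^{1/2}=p\sqrt{V/M}.$$

Combine this with (3). □

### 5.3 Proof of Theorem 3

We bound derivatives of order $k$ by derivatives of lower order. The argument borrows the greedy selection of sunflowers from Erdős and Rado (1960), the counting of disjoint families from Erdős and Tetali (1990), and induction over partial derivatives from Kim and Vu (2000). The last two works rely on independent variables. Here hypothesis (6) takes the place of independence.

Write $m_j=m^j/j!$. For a tuple $x$ of length $k$, let

$$w(x)=D^kF(m)(x),\qquad \nu_x(dy)=g(x,y)\,m_{n-k}(dy),$$

where $g$ is now the kernel of $F$. The measure $\nu_x$ has mass $w(x)$, and $w(x)\le1/k!$ by (6). If $\Phi\ge0$ is symmetric within each of its two blocks of arguments, symmetry of $g$ gives

$$\int\sum_{|B|=j}\Phi(y_B,y_{B^c})\,\nu_x(dy)=\iint\Phi(z,y')\,\nu_{(x,z)}(dy')\,m_j(dz). \tag{13}$$

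Put $u_k=\int w^2dm_k$. Then $u_0\le1$. We prove that, for $1\le k\le n$,

$$u_k\le1+2(3e)^{2k}+120\sum_{j=1}^k225^j\,u_{k-j}. \tag{14}$$

This gives $u_k\le10^{5k}$ by induction. Fix $k$ from now on.

*Step 1: levels and heavy tuples.* By (13), the tuples with $w\le e^{-n}/k!$ contribute at most $e^{-n}\binom nk\le1$ to $u_k$. Divide the others into levels $0\le l<n$, defined by

$$a_l=e^{-l-1}/k!,\qquad \mathcal F^0_l=\{x\in\mathcal X^k:a_l<w(x)\le ea_l\}.$$

Let $\sigma_l=l+3k$, so that $\sigma_l\le4n$. For $j\le k$,

$$a_{l+1}\sigma_{l+1}^j\le e^{-2/3}a_l\sigma_l^j. \tag{15}$$

We omit the subscript $l$ while working within one level.

For $j=1,\dots,k$, define the following in turn. The *link* of $A\in\mathcal X^{k-j}$ is $\{z\in\mathcal X^j:(A,z)\in\mathcal F^{j-1}\}$. Let $b(A)$ be its $m_j$-measure, and put

$$\kappa(A)=\max\Big\{1,\ \big(b(A)/\sigma^{2j}\big)^{1/(j+1)}\Big\}.$$

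Call $A$ *heavy* if $\kappa(A)>1$. Obtain $\mathcal F^j$ from $\mathcal F^{j-1}$ by removing every tuple that has a heavy subtuple of length $k-j$. All these sets are symmetric and measurable.

At $j=k$, either the empty tuple is heavy and $\mathcal F^k$ is empty, or $m_k(\mathcal F^k)\le\sigma^{2k}$. By (15), the sets $\mathcal F^k_l$ together contribute at most

$$\sum_l(ea_l)^2\sigma_l^{2k}\le2\big((3k)^k/k!\big)^2\le2(3e)^{2k}$$

to $u_k$. For $A\in\mathcal X^{k-j}$, let $E_A$ be the union of its links over the levels at which it is heavy. A union bound over subtuples shows that the tuples removed at stage $j$, over all levels, contribute at most

$$\int\Big(\int_{E_A}w(A,z)^2\,m_j(dz)\Big)m_{k-j}(dA).$$

It therefore suffices to prove

$$\int_{E_A}w(A,z)^2\,m_j(dz)\le120\cdot225^j\,w(A)^2. \tag{16}$$

We may assume that $A$ is heavy at some level. Then $w(A)>0$ by (13).

*Step 2: proof of (16) for $j=1$.* Let $\beta^2$ be the left side of (16), and put $t=\beta/w(A)$. We may assume $t>1$. Let $l$ be the first level at which $A$ is heavy. Then $\beta\ge a_l\sigma_l$, and $w(A,\cdot)\le ea_l$ on $E_A$. Thus

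$$f=\frac{\sigma_l}{e\beta}\,w(A,\cdot)\,1_{E_A}$$

takes values in $[0,1]$ and has $\|f\|_m=\sigma_l/e$. By (13), $\int_{\mathcal X_s}w(A,z)\,m(dz)\le n_sw(A)$. Hence $\int_{\mathcal X_s}f\,dm\le\sigma_ln_s/e\le2nn_s$, and (6) applies to $f$.

Jensen's inequality under $\nu_A/w(A)$, together with (13) and $\log(1+f)\ge f/2$, gives

$$w(A)\,e^{\sigma_lt/(2e)}\le\int\prod_i(1+f(y_i))\,\nu_A(dy)\le\frac{e^{\sigma_l/e}}{(k-1)!}.$$

Furthermore,

$$\frac1{(k-1)!\,w(A)}=\frac t{(k-1)!\,\beta}\le\frac{tke^{l+1}}{\sigma_l}\le te^{\sigma_l}.$$

Taking logarithms and using $\sigma_l\ge3$, we obtain

$$\frac t{2e}\le1+\frac1e+\frac{\log t}3.$$

This forces $t<13$, which proves (16) for $j=1$.

*Step 3: controlling overlaps.* Fix a level and a configuration $X\in\mathcal X^n$. We construct families $\mathcal G^0\supset\dots\supset\mathcal G^k$ of $k$-subsets of $[n]=\{1,\dots,n\}$. Start with $\mathcal G^0=\{I:X_I\in\mathcal F^0\}$. For $|J|=k-j$ with $j\ge1$, let $\deg(J)$ be the number of members of $\mathcal G^{j-1}$ that contain $J$. Call $J$ *overfull* if

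$$\deg(J)>\kappa(X_J)(15\sigma)^j .$$

Let $\mathcal G^j$ consist of those $I\in\mathcal G^{j-1}$ that satisfy $X_I\in\mathcal F^j$ and have no overfull subset of size $k-j$. This construction commutes with permutations of the coordinates.

A $(k-j)$-subset of a member of $\mathcal G^j$ is neither heavy nor overfull. Consequently,

$$\text{every $(k-j)$-set lies in at most $(15\sigma)^j$ members of }\mathcal G^j. \tag{17}$$

This also holds for $j=0$.

We claim that, for every $x\in\mathcal X^k$ and every proper subset $J$ of $[k]$,

$$\nu_x\{y:J\text{ is overfull in }(x,y)\}\le e^{-\sigma}/k!. \tag{18}$$

Let $j=k-|J|$, $\kappa=\kappa(x_J)$, $Y=\kappa(15\sigma)^j$ and $q=\lceil\kappa\sigma/j\rceil$. Then $\kappa\sigma\le qj\le2\kappa\sigma$. Call the sets $I\setminus J$, with $J\subset I\in\mathcal G^{j-1}$, *petals*. If $J$ is overfull, there are more than $Y$ petals. By (17), each index belongs to at most $(15\sigma)^{j-1}$ of them.

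Choose $q$ petals successively, disjoint from one another and from $[k]\setminus J$. At each choice at most $qj$ indices are forbidden. They exclude at most $2\kappa\sigma(15\sigma)^{j-1}\le Y/2$ petals. There are therefore at least $(Y/2)^q$ such sequences. In particular, the event in (18) is empty if $k+qj>n$.

Otherwise, apply (13) $q$ times. Each petal takes its values in the link of $x_J$, and $w\le1/(k+qj)!$ on tuples of length $k+qj$. The $\nu_x$-integral of the number of sequences is thus at most

$$\frac{b(x_J)^q}{(k+qj)!}\le\frac{(\sigma^{2j}\kappa^{j+1})^q}{k!}\Big(\frac e{\kappa\sigma}\Big)^{qj}.$$

Dividing by $(Y/2)^q$ bounds the left side of (18) by

$$\frac1{k!}\Big(\frac{2e^j}{15^j}\Big)^q\le\frac1{k!}\Big(\frac{2e}{15}\Big)^{qj}\le\frac{e^{-\sigma}}{k!},$$

since $2e^2<15$. This proves the claim.

Now $2^ke^{-\sigma}/k!\le a/2$, whereas $w(x)>a$ on $\mathcal F^0$. So for each $x\in\mathcal F^{j-1}$ there is a set of $y$, of $\nu_x$-measure at least $a/2$, on which no proper subset of $[k]$ is overfull. On this set $[k]\in\mathcal G^{j-1}$, by the construction of the families.

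*Step 4: proof of (16) for $j\ge2$.* Suppose that $A\in\mathcal X^{k-j}$ is heavy at level $l$. Write $\kappa=\kappa(A)$, so that $b(A)=\sigma_l^{2j}\kappa^{j+1}$. In the configuration $(A,y)$ take $J=[k-j]$. The conclusion of Step 3 and identity (13) give

$$\frac{a_l}2\,b(A)\le\int\deg(J)\,1\{J\text{ is not overfull}\}\,d\nu_A\le\kappa(15\sigma_l)^jw(A).$$

Put

$$\theta_l=\frac{a_l\sigma_l^j}{2\cdot15^j\,w(A)}.$$

The preceding inequality says that $\theta_l\kappa^j\le1$. In particular, $\theta_l\le1$. The integral of $w(A,\cdot)^2$ over the link at level $l$ is at most

$$(ea_l)^2b(A)=4e^2\,225^j\,w(A)^2\,\theta_l^2\kappa^{j+1}\le4e^2\,225^j\,w(A)^2\,\theta_l^{1-1/j}.$$

Since $j\ge2$, we have $\theta_l^{1-1/j}\le\theta_l^{1/2}$. By (15), the sum of $\theta_l^{1/2}$ over the levels with $\theta_l\le1$ is at most $(1-e^{-1/3})^{-1}<4$. As $16e^2<120$, this proves (16). Hence (14) holds, and the theorem follows. □

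## REFERENCES

Acharya, J., A. Orlitsky, A. T. Suresh, and H. Tyagi. 2017. "Estimating Rényi entropy of discrete distributions". *IEEE Trans. Inform. Theory* 63:38-56.

Arief, M., Y. Bai, W. Ding, S. He, Z. Huang, H. Lam, and D. Zhao. 2021. "Certifiable deep importance sampling for rare-event simulation of black-box systems". arXiv:2111.02204.

Bickel, P. J., and Y. Ritov. 1988. "Estimating integrated squared density derivatives: Sharp best order of convergence estimates". *Sankhyā A* 50:381-393.

Chen, X.-H., A. P. Dempster, and J. S. Liu. 1994. "Weighted finite population sampling to maximize entropy". *Biometrika* 81:457-469.

Compton, S., and G. Valiant. 2025. "Attainability of two-point testing rates for finite-sample location estimation". arXiv:2502.05730.

Dang, T., J. C. H. Lee, M. Song, and P. Valiant. 2023. "Optimality in mean estimation: Beyond worst-case, beyond sub-Gaussian, and beyond $1+\alpha$ moments". *Advances in Neural Information Processing Systems* 36.

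Deo, A., and K. Murthy. 2021. "Achieving efficiency in black box simulation of distribution tails with self-structuring importance samplers". arXiv:2102.07060.

Donoho, D. L., and R. C. Liu. 1991. "Geometrizing rates of convergence, II". *Ann. Statist.* 19:633-667.

Erdős, P., and R. Rado. 1960. "Intersection theorems for systems of sets". *J. London Math. Soc.* 35:85-90.

Erdős, P., and P. Tetali. 1990. "Representations of integers as the sum of $k$ terms". *Random Structures and Algorithms* 1:245-261.

Frees, E. W. 1986. "Nonparametric estimation of the probability of ruin". *ASTIN Bulletin* 16:S81-S90.

Gill, R. D., and B. Y. Levit. 1995. "Applications of the van Trees inequality: A Bayesian Cramér-Rao bound". *Bernoulli* 1:59-79.

Halmos, P. R. 1946. "The theory of unbiased estimation". *Ann. Math. Statist.* 17:34-43.

Hoeffding, W. 1948. "A class of statistics with asymptotically normal distribution". *Ann. Math. Statist.* 19:293-325.

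Huang, Z., H. Lam, and Z. Liu. 2024. "Propagation of input tail uncertainty in rare-event estimation: A light versus heavy tail dichotomy". arXiv:2401.00172.

Juditsky, A. B., and A. S. Nemirovski. 2009. "Nonparametric estimation by convex programming". *Ann. Statist.* 37:2278-2300.

Kim, J. H., and V. H. Vu. 2000. "Concentration of multivariate polynomials and its applications". *Combinatorica* 20:417-434.

Lam, H. 2012. "Efficient importance sampling under partial information". In *Proceedings of the 2012 Winter Simulation Conference*. IEEE.

Lee, A. J. 1990. *U-Statistics: Theory and Practice*. New York: Marcel Dekker.

Minsker, S. 2022. "U-statistics of growing order and sub-Gaussian mean estimators with sharp constants". arXiv:2202.11842.

Polyanskiy, Y., and Y. Wu. 2019. "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens". arXiv:1902.05616.
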